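# An Instance-Wise Lower Bound for Smoothed Point-to-Hyperplane Nearest Neighbor Search under OV and LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) asks for the data point closest to a query hyperplane. The query exponents of known hashing schemes tend to 1 as the nearest distance tends to 0, which is the usual situation when a hyperplane cuts through a large dataset. Worst-case lower bounds do not explain this, because they concern specially constructed inputs.

We prove a conditional lower bound that applies around *every* input. Take any $n$ points in the unit ball of $\mathbb R^d$ and any sequence of hyperplanes, possibly chosen adaptively. Add Gaussian noise of standard deviation $\sigma\in[n^{-O(1)},1]$ to all coordinates, offsets included. Assume the non-uniform Orthogonal Vectors (OV) and Learning With Errors (LWE) hypotheses, and let $d$ be at least $\log^4 n$ times the LWE dimension. Then, for infinitely many $n$, a polynomial-time $c$-approximate search algorithm must pay, in expectation, for every point within distance $\sigma^2$ of each query that it answers correctly. The bound loses a factor $c\,d^{O(1)}n^\delta$, for any $\delta>0$. It concerns total time, including indexing and query generation, and it also holds for batch algorithms. The proof uses an asymmetric transformation that hides a worst-case instance in the noise of both the data and the queries.

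**KEYWORDS:** Nearest Neighbor Search; Hyperplane Queries; Smoothed Analysis; Fine-Grained Complexity; Learning With Errors

## 1 INTRODUCTION

Nearest neighbor search with hyperplane queries arises in active learning, where one requests the label of the point closest to the current decision boundary. Given $n$ points in $\mathbb R^d$ and a query $q=(w,b)\in\mathbb R^d\times\mathbb R$, P2HNNS asks for the point $p$ that minimizes

$$\operatorname{dist}(p,q)=\frac{|\langle p,w\rangle+b|}{\|w\|}.\tag{1}$$

A $c$-approximate answer may exceed the minimum by a factor $c$.

Early hyperplane hashing schemes [4, 18, 21] require unit-norm data. Huang, Lei, and Tung [16] removed this requirement with their schemes NH and FH. They also observed that the query exponent of NH, like those of its predecessors, tends to 1 as the nearest distance tends to 0. This limit is the typical case: if a hyperplane passes through the bulk of $n$ points, the nearest one is at distance about $1/n$.

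It is therefore natural to ask whether any method gains a polynomial factor in this regime over checking points at random, the Random-Scan baseline of [16]. In the worst case the answer is conditionally negative, since any multiplicative approximation decides whether a point lies on the hyperplane. However, this says nothing about a given dataset. An index could exploit clusters, skewed norms, or a predictable workload, as the data-dependent partition of FH is designed to do. We bound what all such strategies can achieve once the input contains a little noise.

### 1.1 Our Contributions

We let the algorithm itself choose the dataset and, adaptively, the queries. Each choice is then perturbed by Gaussian noise of standard deviation $\sigma$. Our lower bounds assume the non-uniform OV and LWE hypotheses, polynomially bounded parameters, and $d\ge\lambda\log^4n$, where $\lambda$ is the LWE dimension. They hold for every $\delta>0$ and infinitely many $n$. Below, $C$ is an absolute constant.

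- **Cost of a near pair (Theorem 3.1).** In total time $T$, the expected number of reported point–hyperplane pairs at distance at most $\tau$ is at most $\tau\sigma^{-2}Td^Cn^\delta$. The factor $\sigma^{-2}$ is tight (Proposition 4.1).
- **An instance-wise bound (Theorem 4.1).** Up to a factor $c\,d^{C+2}n^\delta$, the total time is at least the expected recall-weighted number of points within distance $\sigma^2$ of the queries. An index may prune the data to a thin slab, but it cannot substantially improve on scanning that slab.
- **Optimality of scanning (Corollaries 4.1 and 4.2).** Suppose that $d$ and $1/\sigma$ are $n^{o(1)}$, which subexponential LWE permits. For every base dataset, with base queries drawn through random base points, constant recall requires query time $n^{1-\delta}/c$ after any polynomial-time indexing. Finding the closest pair among $n$ Gaussian points and $n$ Gaussian hyperplanes requires time $n^{2-\delta}$.

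These bounds are asymptotic, and we do not optimize $C$. They do not conflict with the speed-ups measured in [16], or with guarantees whose exponents depend on a fixed search radius.

### 1.2 Related Work

**P2HNNS.** Existing methods use hashing [4, 16, 18, 21] or trees [17]. Worst-case hardness follows from OV [29] and persists in very low dimension [9, 30]. We know of no earlier lower bound for P2HNNS that applies around an arbitrary input. Our model follows smoothed analysis [26] with an adaptive adversary [14].

**Average-Case Hardness.** Fine-grained worst-case to average-case reductions mostly treat evaluation, counting, and parity problems [5, 10, 11]. Detection problems are singled out as open in [10]. Average-case $k$-SUM has a lattice-based lower bound with a non-tight exponent [7]. Random OV admits faster algorithms than are known in the worst case [2, 19], and a planted version is conjectured to be hard [20]. Closest in spirit to our work, Vaikuntanathan and Zamir [27] use cryptography to obtain worst-case to average-case reductions in linear algebra.

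**Lattice Techniques.** The modular part of our transformation and the simulation in Lemma 3.1 adapt the inner-product encryption of Agrawal, Freeman, and Vaikuntanathan [1], with the trapdoors of [23]. Lemma 3.2 uses the reduction of Boneh et al. [6] for LWE with short sample vectors. It also uses the lifting of residues to Gaussians from continuous LWE [8, 13]. Our contribution is to make the ciphertexts and polynomially many keys jointly look like perturbations of prescribed vectors, with decryption remaining a point-to-hyperplane distance test.

## 2 PRELIMINARIES

### 2.1 The Smoothed Search Game

Algorithms are randomized word-RAM programs. They may use advice that depends on the size parameter and is no longer than their running time. In particular, any dataset can be built into an algorithm.

**Definition 2.1 (Smoothed Search Game):** *Fix $n,m,d$ and $0<\sigma\le1$. A player is an algorithm that proceeds as follows, with all noise drawn independently.*

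1. *It chooses base points $\bar p_1,\dots,\bar p_n$ in the unit ball and receives $p_i\sim\mathcal N(\bar p_i,\sigma^2I_d)$.*
2. *For $j=1,\dots,m$, it chooses $(\bar w_j,\bar b_j)$ with $\|\bar w_j\|\le1$ and $|\bar b_j|\le1$, and receives $q_j=(w_j,b_j)\sim\mathcal N((\bar w_j,\bar b_j),\sigma^2I_{d+1})$.*
3. *It outputs a set of pairs $(i,j)$.*

*Its total time is always at most $T$, where $T\ge n+m$. We write $K(\tau)$ for the expected number of output pairs with $\operatorname{dist}(p_i,q_j)\le\tau$.*

The game covers static indexes, self-adjusting indexes, batch algorithms, and active learning loops. As usual for lattice reductions, we describe computations over the reals. The player sees numbers rounded to $d$ binary places, and $d^{O(1)}$ bits of working precision suffice with negligible error. *Negligible* means $n^{-\omega(1)}$.

### 2.2 Hardness Assumptions

**OV Hypothesis.** For no $\delta>0$ does an algorithm decide in time $O(N^{2-\delta})$, with error at most $1/3$, whether two lists of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$ contain an orthogonal pair. This follows from the corresponding non-uniform Strong Exponential Time Hypothesis [29].

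**LWE Hypothesis in dimension $\lambda=\lambda(n)\ge\log^2n$.** Let $\chi$ be the discrete Gaussian on $\mathbb Z$ of width $\lambda$, let $Q\le n^{O(1)}$ be prime, and draw $r\sim\chi^\lambda$. Consider polynomially many samples $(\alpha,\langle\alpha,r\rangle+\epsilon)$, with $\alpha$ uniform in $\mathbb Z_Q^\lambda$ and $\epsilon\sim\chi$. No $n^{O(1)}$-time algorithm distinguishes them from uniform with non-negligible advantage.

This is the normal form [3] of Regev's assumption [25]. Polynomial hardness gives it for $\lambda=n^\varepsilon$, for any fixed $\varepsilon>0$. Subexponential hardness with subexponential modulus gives it for some $\lambda=\operatorname{polylog}n$. It extends to uniform secrets by adding a uniform vector to $r$, and to matrices of independent secrets by a hybrid argument.

We call a player **admissible** if $d\ge\lambda\log^4n$ and $m,d,1/\sigma,T\le n^{O(1)}$.

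### 2.3 Lattice Tools

Let $\varphi_s(x)=\exp(-\|x\|^2/2s^2)$. For a lattice coset $\mathcal C$, let $\mathcal G_s(\mathcal C,a)$ be the distribution on $\mathcal C$ with weights $\varphi_s(x-a)$.

**Lemma 2.1 ([12, 24, 25]):** *Let $\Lambda$ be a full-rank lattice in a Euclidean space of dimension $d'\le d$, with a given basis of vectors of length at most $s/d$. For every coset $\mathcal C$ and center $a$:*

*(a) $\mathcal G_s(\mathcal C,a)$ can be sampled in polynomial time with error $2^{-\Omega(d)}$. If $d'=d$, a sample is within $sd$ of $a$ except with probability $2^{-\Omega(d)}$.*

*(b) $\sum_{x\in\mathcal C}\varphi_s(x-a)=(1\pm2^{-d})(2\pi s^2)^{d'/2}/\det\Lambda$.*

Part (b) has an immediate consequence, which we call **lifting**. Suppose a random coset $\mathcal C$ has density $\psi$ relative to a uniformly random coset. Then a sample of $\mathcal G_s(\mathcal C,a)$ has density $(1\pm2^{1-d})\psi$ relative to $\mathcal N(a,s^2I)$.

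**Lemma 2.2 (Leftover Hashing [15]):** *For prime $Q$, uniform $A\in\mathbb Z_Q^{a\times h}$, and uniform $R\in\{0,1\}^{h\times b}$, the pair $(A,AR)$ is within total variation distance $b\sqrt{Q^a/2^h}$ of uniform.*

Put $g=\lambda\lceil\log_2Q\rceil$ and $G=I_\lambda\otimes(1,2,\dots,2^{\lceil\log_2Q\rceil-1})$, and let $G_a=I_a\otimes G$. Binary expansion satisfies $G_a\operatorname{bits}(x)=x$. Write $\Lambda(H)$ for the lattice of integer vectors $z$ with $Hz=0\bmod Q$. An object is **short** if its entries are bounded by $d^{O(1)}$, with an absolute exponent.

**Lemma 2.3 (Gadget Trapdoors, cf. [23]):** *Let $H$ have at most $d$ columns. Given a short integer matrix $V$ with $HV=G_a\bmod Q$, one can solve every system $Hz=x\bmod Q$ and compute a short basis of $\Lambda(H)$ in polynomial time.*

PROOF. The vector $V\operatorname{bits}(x)$ is a solution, with entries bounded by a short integer $J$. For the standard basis vectors $e_i$, the vectors $2dJe_i-V\operatorname{bits}(2dJHe_i)$ are short and lie in $\Lambda(H)$. They are linearly independent by diagonal dominance. Any full set of independent lattice vectors can be converted efficiently into a basis, increasing the maximum length by a factor of at most $\sqrt d$ [22, Lemma 7.1]. $\square$

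We use two more elementary facts. Gaussian noise **absorbs** small shifts: $\mathcal N(x,\eta^2I)$ and $\mathcal N(0,\eta^2I)$ are within total variation distance $\|x\|/\eta$. Also, adding uniform **jitter** from $[0,1/Q)^a$ to a uniform element of $\mathbb Z_Q^a/Q$ gives a uniform element of $\mathbb R^a/\mathbb Z^a$.

## 3 THE REDUCTION

### 3.1 Overview

We transform the two lists of an OV instance into data points and hyperplanes. The position of a point modulo a fine secret lattice encodes an OV vector. Its coarse position is free, so it can follow any base point. Hyperplanes are treated similarly.

We prove that the player cannot distinguish the result from the honest game with one change: the offset of one hyperplane is biased toward one point, namely for the orthogonal pair. A player that finds many near pairs will then find this pair too often.

### 3.2 Asymmetric Transformation

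**Parameters.** Fix an admissible player, a constant $\gamma\ge1$ with $m,d,1/\sigma,T\le n^\gamma$, and $\tau\in[n^{-\gamma},1]$. The OV vectors have dimension $\ell=O(\log^2n)$. Choose a prime $Q\in[n^{C_0\gamma},2n^{C_0\gamma}]$, where $C_0$ is a large absolute constant. Put $h=d-\ell g$. For large $n$ we have $h\ge10g$ and $Q>\ell$.

A quantity is **tiny** if it is at most $n^{O(\gamma)}Q^{-1/2}+n^{-\omega(1)}$, where the implied constant is independent of $C_0$. We choose $C_0$ so that all tiny quantities below are $o(1/n)$.

**Modular Encoding.** Let

$$M=[A_0\mid A_1\mid G-A_1R_1\mid A_2]\in\mathbb Z_Q^{\lambda\times d},\qquad E=[0\mid G_\ell],\qquad H=\begin{pmatrix}M\\E\end{pmatrix}.$$

The blocks of $M$ have widths $g$, $h-2g$, $g$, and $\ell g$. The $A_i$ are uniform, and $R_1$ is uniform binary. By Lemma 2.2, $M$ is negligibly far from uniform.

With semicolons denoting vertical stacking, put

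$$V_1=(0;R_1;I;0),\qquad V_2=(0;0;0;I)-V_1\operatorname{bits}(A_2).$$

Then $V=[V_1\mid V_2]$ is short, $HV=G_{\ell+1}$, and the first $g$ rows of $V$ vanish. For $x,y\in\{0,1\}^\ell$ and $t\in\mathbb Z_Q^\lambda$, define

$$M_x=M+(x^\top\otimes I_\lambda)E,\qquad \mathcal C(y,t)=\{z\in\mathbb Z^d:Mz=0,\ Ez=y\otimes t \pmod Q\}.$$

Each $\mathcal C(y,t)$ is a coset of $\Lambda(H)$, and

$$M_xz=\langle x,y\rangle\,t\pmod Q\qquad\text{for }z\in\mathcal C(y,t).\tag{2}$$

**Secret Mixing.** Split vectors as $z=(z',z'')\in\mathbb R^g\times\mathbb R^{d-g}$. Lemma 2.3 applies to the last $d-g$ columns of $H$. Hence $\Lambda''=\{z'':(0,z'')\in\Lambda(H)\}$ has a short basis $B$.

Let $W\in\mathbb R^{(d-g)\times g}$ have independent $\mathcal N(0,s_0^2)$ entries. Here $s_0$ is a fixed power of $d$ that exceeds $d$ times the length bound on the vectors of $B$. Let $U=[U_0\mid0]\in\mathbb Z^{g\times(d-g)}$, with $U_0\sim\chi^{g\times\lambda}$. Define

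$$\Psi(z',z'')=(z'+Uz'',\,z''),\qquad \Phi(z',z'')=\Psi(z',\,z''+Wz').$$

These maps are independent of $M$. They and their inverses are short except with negligible probability.

Let $s$ be a fixed power of $d$, large enough that Lemma 2.1 applies to all short bases below and to their images under $\Phi$, $\Psi$, and $\Phi^{-\top}$. None of these bounds depends on $s$. Finally, draw a uniform pad $\kappa\in\mathbb R^d/\mathbb Z^d$, and set

$$L=s/\sigma,\qquad \eta=Q^{-1/2},\qquad \theta=3\sqrt d\,\tau L^2.$$

> **Algorithm 1: Data Transformation**
> **Input:** a vector $x$ and a base point $\bar p$.
> 1. Draw uniform $r\in\mathbb Z_Q^\lambda$ and $e\sim\mathcal N(0,\eta^2I_d)$. Put $\zeta=M_x^\top r/Q+e$.
> 2. Draw $u\sim\mathcal G_s(\Phi^{-\top}(\mathbb Z^d+\zeta+\kappa),\,L\bar p)$.
> 3. Return $p=u/L$.

> **Algorithm 2: Query Transformation**
> **Input:** a vector $y$ and a base hyperplane $(\bar w,\bar b)$.
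> 1. Draw uniform $t\in\mathbb Z_Q^\lambda$ and $f\sim\mathcal N(0,\eta^2I_d)$.
> 2. Draw $v\sim\mathcal G_s(\Phi\,\mathcal C(y,t)+\Psi f,\,L\bar w)$. Put $z=\Phi^{-1}(v-\Psi f)$.
> 3. Draw $\nu\sim\mathcal N(0,\theta^2)$ and $\beta\sim\mathcal G_{Ls}(\mathbb Z-\langle\kappa,z\rangle+\nu,\,L^2\bar b)$.
> 4. Return $(w,b)=(v/L,\,\beta/L^2)$.

The setup and each call take time $d^{O(1)}$. Since $\Phi^\top u\equiv\zeta+\kappa\pmod{\mathbb Z^d}$, Equation 2 gives

$$-\langle\kappa,z\rangle\equiv\frac{\langle x,y\rangle\langle r,t\rangle}{Q}-\langle u,v\rangle+\langle u,\Psi f\rangle+\langle e,z\rangle\pmod1.\tag{3}$$

We call $u$, $v$, or $\beta$ **honest** if it is a fresh sample of $\mathcal N(L\bar p,s^2I)$, $\mathcal N(L\bar w,s^2I)$, or $\mathcal N(L^2\bar b,L^2s^2)$, respectively. When all of them are honest, the player is in the game of Definition 2.1.

In Sections 3.3–3.5 we fix nonzero vectors $x_1,\dots,x_n,y_1,\dots,y_m\in\{0,1\}^\ell$ with exactly one orthogonal pair $(x_{i^*},y_{j^*})$. The **encoded game** answers the player with Algorithms 1 and 2 on these vectors. Two experiments are **close** if the probabilities that the player outputs $(i^*,j^*)$ differ by a tiny amount.

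### 3.3 Hiding the Data Points

**Lemma 3.1:** *Under the LWE Hypothesis, the encoded game is close to the experiment in which every $u_i$ with $i\ne i^*$ is honest.*

PROOF. We replace these points one at a time. Fix $i\ne i^*$ and write $x=x_i$. Then $\langle x,y_j\rangle$ is invertible modulo $Q$ for every $j$.

For $y=y_j$, the lattice $\Lambda_y=\bigcup_t\mathcal C(y,t)$ is a disjoint union of $Q^\lambda$ cosets of $\Lambda(H)$. By Lemma 2.1(b), they have almost equal Gaussian mass. We may therefore omit the choice of $t$ and draw $v$ from $\mathcal G_s(\Phi\Lambda_y+\Psi f,L\bar w)$. The distribution of the experiment is now defined for every $M$, without reference to a trapdoor.

By Lemma 2.2, we may generate $M$ instead as

$$M=[A\mid AR]-(x^\top\otimes I_\lambda)E,$$

with $A\in\mathbb Z_Q^{\lambda\times h}$ and $R\in\{0,1\}^{h\times\ell g}$ uniform. Thus $M_x=A[I\mid R]$. Put

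$$H_y=E-\langle x,y\rangle^{-1}(y\otimes I_\lambda)M_x.$$

Equation 2 gives $\Lambda_y\subseteq\Lambda(H_y)$. Conversely, if $H_yz=0$, then $Ez=y\otimes t$ for $t=\langle x,y\rangle^{-1}M_xz$, and $Mz=M_xz-\langle x,y\rangle t=0$. Hence $\Lambda_y=\Lambda(H_y)$. Since $H_y(-R;I)=G_\ell$, Lemmas 2.3 and 2.1 let us answer every query efficiently, whatever its center.

We have $\zeta_i=[I\mid R]^\top A^\top r_i/Q+e_i$. Replace $A^\top r_i$ by $\omega=A^\top r_i+\epsilon$, where $\epsilon\sim\chi^h$. The resulting shift has norm $d^{O(1)}/Q$, except with negligible probability, and is absorbed by $e_i$. The experiment is now efficiently computable from $(A,\omega)$, so LWE allows us to make $\omega$ uniform.

The distribution of the experiment depends on $(A,\omega,R)$ only through $A[I\mid R]$ and $\omega^\top[I\mid R]$. By Lemma 2.2 with $a=\lambda+1$, these are jointly almost uniform. After adding jitter, again absorbed by $e_i$, the vector $\zeta_i$ is uniform modulo $\mathbb Z^d$ and independent of the setup. By lifting, $u_i$ is honest up to negligible error.

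Finally, we restore the original generation of $M$ and of the queries. The errors summed over all $i$ are tiny. $\square$

### 3.4 Hiding the Normal Vectors

**Lemma 3.2:** *Assume the LWE Hypothesis. Consider a polynomial-time algorithm that knows $H$ and $V$, but not $W$ or $U$. It adaptively names $m$ cosets $\mathcal C_j$ of $\Lambda(H)$ and centers $a_j$. It receives $v_j\sim\mathcal G_s(\Phi\mathcal C_j+\Psi f_j,a_j)$, with fresh $f_j\sim\mathcal N(0,\eta^2I)$. Replacing every $v_j$ by a fresh sample of $\mathcal N(a_j,s^2I)$ changes its acceptance probability by a tiny amount.*

PROOF. Consider a request $(\mathcal C,a)$. By Lemma 2.3, every $z'\in\mathbb Z^g$ has a computable extension $(z',z_0'')\in\mathcal C$, and its extensions form $z_0''+\Lambda''$. Write

$$v=\Psi(z'+f',v''),\qquad v''=z''+Wz'+f'',\qquad F(z',v'')=\varphi_s(v-a).$$

Apply Lemma 2.1(b) to $\Psi(\{0\}\times\Lambda'')$ within its span. Up to negligible error, $v$ can be sampled in two stages:

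1. Draw $z'\in\mathbb Z^g$ from $\mu(z')\propto\int F(z',v'')\,dv''$.
2. Draw $v''$ from the coset $\Lambda''+z_0''+Wz'+f''$, with weights $F(z',\cdot)$.

Completing the square gives

$$\mu(z')\propto\varphi_s\big((I+UU^\top)^{-1/2}(z'+f'+Ua''-a')\big).$$

This distribution does not involve $W$. The matrix $(I+UU^\top)^{-1/2}$ is a contraction, and $\Lambda(G)$ has a short basis. By Lemma 2.1, $Gz'\bmod Q$ is therefore almost uniform under $\mu$, and we can sample $\mu$ conditioned on any value of $Gz'$.

**Removing $W$.** Stage 2 depends on $W$ only through $B^{-1}W\bmod1$. This matrix is almost uniform by Lemma 2.1(b) and the choice of $s_0$.

Take challenge samples $(\alpha_j,\omega_j)\in\mathbb Z_Q^\lambda\times\mathbb Z_Q^{d-g}$, where either $\omega_j=Y\alpha_j+\epsilon_j$ for an LWE secret matrix $Y$, or $\omega_j$ is uniform. Choose $U$ ourselves, along with a uniform matrix $W_1$ modulo 1. For request $j$, draw $z'$ from $\mu$ conditioned on $Gz'=\alpha_j$. In stage 2, use $B(\omega_j/Q+W_1z')$ in place of $Wz'$.

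In the LWE case,

$$\omega_j/Q+W_1z'\equiv(YG/Q+W_1)z'+\epsilon_j/Q\pmod1.$$

The matrix $YG/Q+W_1$ is uniform modulo 1, and $f''$ absorbs $B\epsilon_j/Q$. We have thus simulated the original answers with tiny error.

In the uniform case, the coset in stage 2 is uniform and independent of $z'$, after jitter absorbed by $f''$. By lifting, $(z',v'')$ then has weights $F$ on $\mathbb Z^g\times\mathbb R^{d-g}$, up to negligible error. By LWE, we may switch to this distribution.

**Removing $U$.** Now factor

$$F(z',v'')=\varphi_s(z'+f'+Uv''-a')\,\varphi_s(v''-a'').$$

The sum of the first factor over $z'$ is almost constant. We may therefore draw $v''\sim\mathcal N(a'',s^2I)$ first, and then $v'\sim\mathcal G_s(\mathbb Z^g+Uv''+f',a')$.

Take new challenge samples $(\alpha_j,\omega_j)$, where either $\omega_j=U_0\alpha_j+\epsilon_j$ or $\omega_j$ is uniform. Generate the first $\lambda$ coordinates of $v''$ by lifting $\alpha_j/Q$ plus jitter modulo $\mathbb Z^\lambda$. Generate its other coordinates directly. When drawing $v'$, use $\omega_j/Q$ in place of $Uv''$.

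In the LWE case, $U_0$ is integral and short, so $Uv''$ and $\omega_j/Q$ differ modulo 1 by at most $d^{O(1)}/Q$. The noise $f'$ absorbs this difference. In the uniform case, jitter and lifting make $v'$ a sample of $\mathcal N(a',s^2I)$ independent of $v''$. A second use of LWE completes the proof.

Both simulations use one fresh challenge sample per request, so the requests may be adaptive. $\square$

### 3.5 The Orthogonal Pair

Let $\pi_{ij}$ be the probability, in the honest game, that the player outputs $(i,j)$ and $\operatorname{dist}(p_i,q_j)\le\tau$. Thus $\sum_{i,j}\pi_{ij}=K(\tau)$.

**Lemma 3.3:** *Under the LWE Hypothesis, the player outputs $(i^*,j^*)$ in the encoded game with probability at least $\pi_{i^*j^*}/(5\theta)$ minus a tiny quantity.*

PROOF. By Lemma 3.1, we may make all points except $u^*=u_{i^*}$ honest. Write $x^*,r^*,e^*,\zeta^*$ for the quantities belonging to that point. We make three further changes.

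**The Last Point.** The pad $\kappa$ now occurs only in $u^*$ and the offsets. Given $M,\Phi,r^*,e^*$, the residue $\zeta^*+\kappa$ is uniform. By lifting, we may draw an honest $u^*$ first and then set $\kappa=\Phi^\top u^*-\zeta^*\bmod1$.

Substitute Equation 3 into Algorithm 2. Except with negligible probability, the last two terms of Equation 3 are at most $d^{O(1)}L\eta$ in absolute value. Since $\theta\ge n^{-\gamma}$, the noise $\nu_j$ absorbs them. We may thus draw $\beta_j$ from the coset

$$\mathbb Z+\frac{\langle x^*,y_j\rangle\langle r^*,t_j\rangle}{Q}-\langle u^*,v_j\rangle+\nu_j.\tag{4}$$

**The Normals.** The maps $\Phi$ and $\Psi$ are now used only to generate the $v_j$. An algorithm as in Lemma 3.2 can run the rest of the experiment, including the choice of each $t_j$. We may therefore make every $v_j$ honest.

**The Other Offsets.** Each $t_j$ now occurs only in (4). Except with negligible probability, $r^*\ne0$. For $j\ne j^*$, the numerator in (4) is then a fresh uniform element of $\mathbb Z_Q$. Adding jitter, absorbed by $\nu_j$, and lifting make $\beta_j$ honest.

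The resulting experiment is close to the encoded game. It differs from the honest game only in $\beta_{j^*}$, which is drawn from the coset $\mathbb Z-\langle u^*,v_{j^*}\rangle+\nu_{j^*}$. Put $X=\langle u^*,v_{j^*}\rangle+\beta_{j^*}$. By lifting, the likelihood ratio of the whole transcript relative to the honest game is

$$(1\pm2^{1-d})\sum_{a\in\mathbb Z}\frac{\varphi_\theta(X+a)}{\theta\sqrt{2\pi}}.$$

This is at least $1/(5\theta)$ whenever $|X|\le\theta$.

In the honest game, $\|w_{j^*}\|\le3\sqrt d$ except with negligible probability. In that case, $\operatorname{dist}(p_{i^*},q_{j^*})\le\tau$ implies $|X|\le3\sqrt d\,\tau L^2=\theta$. The lemma follows. $\square$

### 3.6 The Lower Bound

**Theorem 3.1:** *Assume the OV Hypothesis and the LWE Hypothesis in dimension $\lambda$. There is an absolute constant $C$ with the following property. For every admissible player and all constants $\gamma,\delta>0$, there are infinitely many $n$ such that*

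$$K(\tau)\le\frac{\tau}{\sigma^2}\,T\,d^C\,n^\delta\qquad\text{for all }\tau\ge n^{-\gamma}.\tag{5}$$

PROOF. Increase $\gamma$ so that it meets the requirements of Section 3.2. Suppose that (5) fails for every large $n$, at some $\tau=\tau(n)$. Since $K(\tau)\le T$, we have $\tau\le1$. We include the parameters in the advice and search for an orthogonal pair between lists of $n$ and $m$ Boolean vectors of dimension $O(\log^2n)$.

**Isolation.** As in [28], choose $a,a'$ uniformly from $\{1,\dots,\lceil\log_2(nm)\rceil+1\}$. Keep each $y$ with probability $2^{-a}$ and each $x$ with probability $2^{-a'}$. A set of size in $(2^{a-2},2^{a-1}]$, sampled at rate $2^{-a}$, has exactly one survivor with probability at least $1/8$.

Apply this first to the $y$'s that have an orthogonal partner, and then to the partners of the survivor. If an orthogonal pair exists, exactly one survives with probability $\Omega(1/\log^2n)$.

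Replace kept vectors by $(x,1,0)$ and $(y,0,1)$, and every discarded vector by $(0,\dots,0,1,1)$. All vectors are now nonzero, and the orthogonal pairs are exactly the surviving ones. Permute both lists at random.

**One Trial.** Run the encoded game on these lists, and test every output pair for orthogonality. This takes time at most $Td^{C_1}$. Also, $\theta\le\tau\sigma^{-2}d^{C_2}$. Here $C_1$ and $C_2$ are absolute constants, and we set $C=C_1+C_2+1$.

If isolation succeeds, $(i^*,j^*)$ is uniform in $[n]\times[m]$. By Lemma 3.3, the trial then finds it with probability at least $K(\tau)/(5\theta nm)-o(1/n)$. Now use the failure of (5), together with $T\ge m$ and $d\ge\log^4n$. The overall success probability of a trial is at least

$$P=\frac{Td^{C_1}n^\delta}{nm}.$$

In particular, $P\le1$. Hence $\lceil2/P\rceil$ independent trials take time $O(nm/n^\delta)$ and find an orthogonal pair, if there is one, with probability at least $2/3$.

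**Solving OV.** Given two lists of size $N$, put $n=\lfloor N^{1/\gamma}\rfloor$, so that $m\le N$. Split the lists into blocks of sizes $n$ and $m$, repeating vectors to fill the last blocks. Searching all $O(N^2/nm)$ pairs of blocks takes time $O(N^{2-\delta/\gamma})$ and produces no false positives. This contradicts the OV Hypothesis. $\square$

**Remarks.** Both sides must be perturbed. Without data noise, the player can choose collinear points. Without noise in the normals, it can choose parallel hyperplanes. In either case, sorting solves P2HNNS. Our proof also uses the noise in the offsets, so it does not cover hyperplanes constrained to pass through the origin.

## 4 CONSEQUENCES FOR P2HNNS

### 4.1 An Instance-Wise Bound

Let $D_k(q)$ be the $k$-th smallest distance from a data point to $q$. Let $S(q,\Delta)$ be the number of data points within distance $\Delta$ of $q$. We first show that a well-populated slab contains very near points. The statement holds for all hyperplanes at once, so it applies to adaptive queries.

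**Lemma 4.1:** *For an admissible player and $\sigma^2\le\Delta\le\sigma$, the following holds except with negligible probability. For all hyperplanes $q$ and all $1\le k\le S(q,\Delta)$,*

$$D_k(q)\,S(q,\Delta)\le\Gamma k\Delta,\qquad\text{where }\Gamma=d^2e^{O(\sqrt{\log n})}.$$

PROOF. Fix the base points. Except with negligible probability, all data points have norm at most $3\sqrt d$. It then suffices to consider unit normals and offsets of absolute value at most $4\sqrt d$. Choose a net of $n^{O(d)}$ such hyperplanes that approximates every distance function on this ball to within $\Delta/n$.

For a net hyperplane $q'$, put $\mu(r)=\mathbb E\,S(q',r)$. By Chernoff bounds and a union bound, except with negligible probability,

$$\mu(r)/2-d^2\le S(q',r)\le2\mu(r)+d^2$$

for all $q'$ and all positive multiples $r\le2\Delta$ of $\Delta/n$.

The signed distance from $p_i$ to $q'$ is Gaussian with variance $\sigma^2$. Points whose mean exceeds $\sigma(2+2\sqrt{\ln n})$ in absolute value contribute at most 1 in total to $\mu(2\Delta)$. For every other point, the density varies over $[-2\Delta,2\Delta]$ by a factor at most $\Gamma_0=e^{O(\sqrt{\log n})}$. Therefore

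$$\mu(2\Delta)\le1+\Gamma_0\frac{2\Delta}{r}\mu(r).$$

Now fix $q$ and its net approximation $q'$, and put $D=D_k(q)\le\Delta$. If $D\le4\Delta/n$, the claim is immediate. Otherwise choose a multiple $r\in[D/4,D/2]$ of $\Delta/n$. Then $S(q',r)<k$, so $\mu(r)\le2(k+d^2)$. Consequently,

$$S(q,\Delta)\le S(q',2\Delta)\le2+d^2+32\Gamma_0(k+d^2)\Delta/D.$$

Multiplying by $D\le\Delta$ proves the claim. $\square$

Fix $k\le n$ and $c\ge1$. Call an output pair $(i,j)$ *good* if $\operatorname{dist}(p_i,q_j)\le cD_k(q_j)$. Let $\mathrm{rec}_j$ be the number of good pairs for query $j$, divided by $k$ and capped at 1. For $c=1$, this is top-$k$ recall. For $k=1$, it indicates a correct $c$-approximate answer.

**Theorem 4.1:** *Assume the hypotheses of Theorem 3.1. For every admissible player, every choice of $k$, $c$, and $\Delta\in[\sigma^2,\sigma]$ as functions of $n$, and every $\delta>0$, there are infinitely many $n$ such that*

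$$T\ \ge\ \frac{\sigma^2}{\Delta}\cdot\frac{1}{c\,d^{C+2}n^\delta}\ \mathbb E\sum_{j=1}^m\mathrm{rec}_j\,S(q_j,\Delta).$$

PROOF. Take $n$ for which (5) holds with $\delta/2$ for all $\tau\ge\Delta/n$. Queries with $S(q_j,\Delta)<k$ contribute at most the number of output pairs, which is at most $T$. The failure event of Lemma 4.1 contributes negligibly.

Group the remaining queries by $S(q_j,\Delta)\in[2^a,2^{a+1})$. By Lemma 4.1, every good pair in group $a$ has distance at most $\tau_a=c\Gamma k\Delta/2^a$. The expected contribution of this group is therefore at most

$$\frac{2^{a+1}}{k}K(\tau_a)\le2c\,\Gamma\,\frac{\Delta}{\sigma^2}\,Td^Cn^{\delta/2}.$$

Summing over the $O(\log n)$ groups proves the theorem. $\square$

### 4.2 Optimality of Scanning

A **pivot workload** generates independent base queries as follows. It draws a unit normal $\bar w$ from any distribution samplable in time $d^{O(1)}$. It then passes the hyperplane through an independent, uniformly chosen base point. The queries and the data are perturbed as in Definition 2.1.

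**Corollary 4.1:** *Assume the hypotheses of Theorem 3.1, with $\lambda\log^4n\le d\le n^{o(1)}$ and $\sigma\ge n^{-o(1)}$. Fix any sequence of base datasets and any pivot workload. Suppose an index is built in polynomial time, has query time $t$, and achieves $\mathbb E\,\mathrm{rec}_j=\Omega(1)$. Then, for every $\delta>0$, we have $t\ge n^{1-\delta}/c$ for infinitely many $n$.*

PROOF. We first show that $S(q,\sigma)\ge n^{1-o(1)}$ with probability $1-o(1)$. Project the base points onto $w/\|w\|$, which is independent of the pivot $\bar p$. Divide $[-1,1]$ into at most $3/\sigma$ intervals of length at most $\sigma$. With probability at least $1-3/\log n$, the pivot's interval contains at least $\sigma n/\log n$ base points.

With probability $1-o(1)$, we have $\|w\|\ge1/2$. Also, given $\bar p$, the value $\langle\bar p,w\rangle+b$ is a centered Gaussian of variance at most $2\sigma^2$. Hence the pivot is within $\sigma(\log n)^{1/4}$ of $q$ with probability $1-o(1)$. Each base point in its interval then lands within $\sigma$ of $q$ with probability $e^{-O(\sqrt{\log n})}$, independently. A Chernoff bound proves the claim.

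We may assume $t\le n$. Let a player build the index and ask $m$ queries, where $m$ is a polynomial exceeding the time to write the dataset and build the index. Its total time is $mt\,n^{o(1)}$, while $\mathbb E\sum_j\mathrm{rec}_jS(q_j,\sigma)\ge mn^{1-o(1)}$. Apply Theorem 4.1 with $\Delta=\sigma$ and $\delta/2$. $\square$

**Corollary 4.2:** *Assume the hypotheses of Theorem 3.1, with $\lambda\log^4n\le d\le n^{o(1)}$. Draw $n$ points from $\mathcal N(0,I_d)$ and $n$ hyperplanes from $\mathcal N(0,I_{d+1})$, independently. For no $\delta>0$ can an algorithm find the closest point–hyperplane pair with constant probability in time $O(n^{2-\delta})$.*

PROOF. This is the game with $\sigma=1$ and all base vectors zero. We may assume $\delta<1$. Put $\tau=n^{-2+\delta/2}$.

Each pair is within distance $\tau$ with probability $\Theta(\tau)$. Disjoint pairs are independent. Two pairs sharing a point or a hyperplane are both that near with probability $O(\tau^2d)$. The number of near pairs thus has mean $\Theta(n^2\tau)$ and variance $O(n^2\tau+n^3\tau^2d)$, so it is positive with probability $1-o(1)$.

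The algorithm would give $K(\tau)=\Omega(1)$. Theorem 3.1, applied with $\delta/4$, gives $K(\tau)=o(1)$ along infinitely many $n$. $\square$

### 4.3 Dependence on the Noise

**Proposition 4.1:** *Let $d\ge\log^4n$, $(\log^2n)/n\le\sigma\le1/(4\sqrt d)$, and $n^{-O(1)}\le\tau\le\sigma^2$. There is a player with $m=n$ and $K(\tau)\ge\tau\sigma^{-2}Td^{-O(1)}$.*

PROOF. Put all base points at the origin. Use the first coordinate vector as every base normal, with base offset zero. Sort the points by their first coordinate. For each query, output the points whose first coordinate is within $\sigma^2$ of $-b$, up to a cap of $2\sigma n$. The cap is exceeded with negligible probability, and $T=\sigma n^2d^{O(1)}$.

Let $a$, $a'$, and $a_0$ be the standard Gaussian noise in a point, a normal, and an offset. The pair is selected when $|a_1+a_0|\le\sigma$, which has probability $\Theta(\sigma)$. Moreover,

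$$\langle p,w\rangle+b=\sigma^2\left(\frac{a_1+a_0}{\sigma}+\langle a,a'\rangle\right).$$

Given $a$ and $a_0$, the last inner product has distribution $\mathcal N(0,\|a\|^2)$. Except with negligible probability, $\|a\|=\Theta(\sqrt d)$ and $\|w\|\ge1/2$. A selected pair is therefore within distance $\tau$ with probability $\Omega(\tau/(\sigma^2\sqrt d))$. Summing over the $n^2$ pairs proves the claim. $\square$

## 5 CONCLUSION

Under the non-uniform OV and LWE hypotheses, and in sufficiently high dimension, the noise around any P2HNNS input can conceal a worst-case instance. Up to the factors in Theorem 4.1, the cost of accurate search is then at least the population of a thin slab around each query, for every dataset and every adaptive workload. It remains open whether LWE can be removed, and whether the factor $d^C$ can be reduced enough to constrain indexes at practical sizes.
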